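# Maximizing quadratic programs to relative accuracy 2/π: the symmetric Grothendieck constant is π − 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an arbitrary real matrix $A$, we seek $x\in\{-1,1\}^n$ for which $x^TAx$ is as far as possible along the way from its minimum to its maximum. Nesterov showed that random hyperplane rounding of the semidefinite relaxation covers, in expectation, a fraction $2-\pi/2\approx0.429$ of this range. We prove that it covers $2/\pi\approx0.637$. By a known hardness result, achieving any larger constant is NP-hard. The reason for the improvement is that the error made by a random hyperplane is, after normalization, itself an average of cuts.

This fact also determines the real symmetric Grothendieck constant, for quadratic forms with arbitrary diagonal: it equals $\pi-1$.

For correlation clustering, the same method guarantees a fraction $9/(8\pi)$ of the range. For weighted instances this is optimal, assuming the Unique Games Conjecture and the propeller conjecture.

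## 1. Introduction

Let $A$ be a real $n\times n$ matrix, and consider the problem of maximizing

$$q(x)=\sum_{i,j}a_{ij}x_ix_j,\qquad x\in\{-1,1\}^n. \tag{1}$$

Write MAX and MIN for the largest and smallest values of $q$. The semidefinite relaxation of (1) is

$$\mathsf{SDP}=\max\Big\{\sum_{i,j}a_{ij}\,v_i\cdot v_j\ :\ v_1,\dots,v_n\text{ unit vectors}\Big\}. \tag{2}$$

Charikar and Wirth [4] studied (1) with zero diagonal, under the name MAXQP. They gave an algorithm with approximation factor $\Omega(1/\log n)$, which is nearly optimal unless NP has quasi-polynomial time algorithms [17]. They contrast this factor with an older measure. An algorithm has *relative accuracy* $\mu$ if its output always satisfies

$$\mathbf E[q(x)]\ \ge\ \mu\,\mathsf{MAX}+(1-\mu)\,\mathsf{MIN}.$$

Adding a constant to $q$ does not affect this condition, so the diagonal of $A$ is irrelevant to it. They also observe that the analysis by Alon and Naor [1] of the random hyperplane [9] does not carry over to MAXQP, because it depends on the balance between MAX and $-\mathsf{MIN}$.

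These remarks leave a question. *What exactly does a random hyperplane guarantee in terms of* MAX *and* MIN*, and can any efficient algorithm achieve a better relative accuracy?*

Nesterov [18] proved that the hyperplane has relative accuracy $2-\pi/2$.[^1] Ye [20] obtained the same bound for continuous variables with bound constraints. It is also the starting point for work on the *differential approximation* of constraint satisfaction problems [5]. For positive semidefinite $A$, Nesterov obtained the approximation factor $2/\pi$, and Briët, Regev and Saket [3] showed that improving this factor is NP-hard.

[^1]: The figure $\pi/2-1$ quoted in [4] is Nesterov's bound on the relative error, which is $1-\mu$.

Friedland and Lim [7] considered a closely related quantity. The real *symmetric Grothendieck constant* is the least $K$ such that

$$\Big|\sum_{i,j}a_{ij}\,v_i\cdot v_j\Big|\ \le\ K\max_{x\in\{-1,1\}^n}|q(x)| \tag{3}$$

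for all $n$, all symmetric $A$ and all unit vectors $v_i$. They proved that $K\le\sinh(\pi/2)\approx2.301$, and gave the bound $8/\pi-1$ for the complex analogue. The number $\sinh(\pi/2)$ comes from Grothendieck's original argument [11], which expands a sine in powers of the hyperplane correlations. Read as an algorithm, that argument gives relative accuracy $2/(1+\sinh(\pi/2))\approx0.606$. This is the best figure that we have been able to extract from earlier work.

### 1.1. Our results

We show that the hyperplane has relative accuracy $2/\pi$ for every matrix (Theorem 1). It then follows from [3] that $2/\pi$ is the threshold for polynomial time. The same threshold holds for nonconvex quadratic programming over $[-1,1]^n$.

The proof is an identity. Hyperplane rounding turns an inner product $t$ into the correlation

$$\frac2\pi\arcsin t=\frac2\pi\,t+\Big(1-\frac2\pi\Big)f(t),\qquad f(t)=\frac{\arcsin t-t}{\pi/2-1}. \tag{4}$$

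Nesterov's analysis uses the fact that the numbers $f(v_i\cdot v_j)$ are again inner products of unit vectors. This bounds the error term by the minimum of the *relaxation*, which may lie well below MIN. We prove that these numbers are the correlations of $\pm1$ random variables. The error term is therefore an average of actual values of $q$.

The identity gives $K=\pi-1\approx2.142$ in (3) (Theorem 2). It also shows that MAX can be estimated to within $\frac{\pi-2}{\pi+2}\approx0.222$ of the range, and that any smaller constant is NP-hard to achieve.

Finally, we treat correlation clustering [2] with arbitrary weights and any number of clusters. We show that a rounding into three clusters has relative accuracy $9/(8\pi)\approx0.358$ (Theorem 3). For weighted instances this is optimal under the two conjectures named in the abstract.

The rounding procedures themselves are known; our contribution is their analysis. Transforming vectors so that a hyperplane produces prescribed correlations is an idea of Krivine [16], used also by Regev and Toner [19]. Haagerup [12] used contour integration to find the signs of Taylor coefficients in his work on the complex Grothendieck constant.

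### 1.2. Organization

Section 2 analyzes the hyperplane. Section 3 draws the consequences for hardness, for Grothendieck's inequality and for approximation in the usual sense. Section 4 deals with correlation clustering, and Section 5 lists open problems.

## 2. Relative accuracy for quadratic programs

We analyze the algorithm of Goemans and Williamson [9].

**Hyperplane**

1. Find unit vectors $v_i$ that attain (2).
2. Draw a standard Gaussian vector $r$.
3. Return $x_i=\operatorname{sign}(v_i\cdot r)$.

Steps 2 and 3, applied to any unit vectors, give $\mathbf E[x_ix_j]=\frac2\pi\arcsin(v_i\cdot v_j)$.

We treat numerical computations as exact. Since $\mathsf{MAX}-\mathsf{MIN}\ge|a_{ij}+a_{ji}|$ for all $i\ne j$, finite precision costs only an arbitrarily small $\varepsilon$ in accuracy. Markov's inequality, applied to $\mathsf{MAX}-q(x)$, shows that repetition turns a guarantee in expectation into one with high probability, again at a cost of $\varepsilon$.

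**Theorem 1** *For every real matrix $A$, the output of* Hyperplane *satisfies*

$$\mathbf E[q(x)]\ \ge\ \frac2\pi\,\mathsf{SDP}+\Big(1-\frac2\pi\Big)\mathsf{MIN}.$$

*In particular, its relative accuracy is at least $2/\pi$.*

Call a function $h$ on $[-1,1]$ *realizable* if, for any unit vectors $v_1,\dots,v_n$, there is a random $y\in\{-1,1\}^n$ with $\mathbf E[y_iy_j]=h(v_i\cdot v_j)$ for all $i,j$. We need to show that the function $f$ in (4) is realizable. We start with a standard sufficient condition.

**Lemma 1** *Let $\psi:[-1,1]\to[-\pi/2,\pi/2]$ be continuous, with $\psi(1)=\pi/2$. Suppose that on $(-1,1)$ the function $g=\sin\psi$ is given by a power series with nonnegative coefficients. Then $\frac2\pi\psi$ is realizable.*

**Proof:** By monotone convergence the coefficients sum to $g(1)=1$, so the series represents $g$ on all of $[-1,1]$. By the Schur product theorem, the matrix with entries $g(v_i\cdot v_j)$ is positive semidefinite. Its diagonal entries equal 1, so it is the Gram matrix of some unit vectors. Cutting these vectors with a random hyperplane gives the correlations $\frac2\pi\arcsin g(v_i\cdot v_j)=\frac2\pi\psi(v_i\cdot v_j)$. □

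The series for the sine alternates, and its terms cancel heavily in the high coefficients of $\sin\psi$. We control those coefficients by moving into the complex plane. Let $\Omega$ be the disc $|z|<2$ with the two slits $(-2,-1]$ and $[1,2)$ removed.

**Lemma 2** *Let $\psi$ be analytic on $\Omega$, real on $(-1,1)$, and either odd or even. Suppose that it extends continuously from the open upper half-disc to the closed upper half-disc. For $s\in[1,2]$, write its boundary value from above as*

$$\psi(s+\mathrm i0)=\pi/2-\xi(s)+\mathrm i\,\eta(s).$$

*Assume that*

- (a) *$0\le\xi\le\pi$ and $\eta\ge0$ on $[1,2]$;*
- (b) *$0.18\le\xi\le2.9$ and $\eta\ge0.99$ on $[1.1,2]$;*
- (c) *$|\operatorname{Im}\psi|\le4.1$ on the upper half of the circle $|z|=2$.*

*Then the coefficient of $z^m$ in $\sin\psi$ is nonnegative for every $m\ge14$.*

**Proof:** Let $g=\sin\psi=\sum_m g_mz^m$. We may assume that $m$ has the same parity as $\psi$, since otherwise $g_m=0$. Apply Cauchy's formula along the boundary of $\Omega$. The values of $g$ on the two sides of a slit are complex conjugates, and by parity the two slits contribute equally. Hence

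$$g_m=\frac2\pi\int_1^2\operatorname{Im}g(s+\mathrm i0)\,\frac{ds}{s^{m+1}}+\epsilon_m,$$

where $\epsilon_m$ is the contribution of the circle. As $|\sin w|\le\cosh(\operatorname{Im}w)$, condition (c) gives

$$2^m|\epsilon_m|\le\cosh4.1<31.$$

On the slit,

$$\operatorname{Im}g(s+\mathrm i0)=\operatorname{Im}\cos(\xi-\mathrm i\eta)=\sin\xi\,\sinh\eta.$$

This is nonnegative by (a). By (b), on $[1.1,2]$ it is at least $\sin(0.18)\sinh(0.99)>0.2$. So for $m\ge14$,

$$2^mg_m\ \ge\ \frac{0.2}{\pi}\int_{1.1}^2\Big(\frac2s\Big)^{15}ds-31\ =\ \frac{0.2}{7\pi}\Big(\Big(\frac2{1.1}\Big)^{14}-1\Big)-31\ >\ 39-31\ >\ 0.\qquad\square$$

To apply the lemma we recall the principal branch of $\arcsin$. It is analytic on $\Omega$, and it maps the upper half-plane onto the half-strip $|\operatorname{Re}w|<\pi/2$, $\operatorname{Im}w>0$. It preserves the sign of the real part, and it satisfies

$$\cosh(\operatorname{Im}\arcsin z)=\frac{|z+1|+|z-1|}{2},\qquad \arcsin(s+\mathrm i0)=\frac\pi2+\mathrm i\operatorname{arccosh}s\quad(s\ge1). \tag{5}$$

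When $|z|=2$, the right side of the first identity lies in $[2,\sqrt5]$. So on the upper half of that circle,

$$1.31\le\operatorname{Im}\arcsin z\le1.45. \tag{6}$$

We also use the value $\operatorname{arccosh}1.1=0.4435\ldots$

**Lemma 3** *The function $f$ in (4) is realizable.*

**Proof:** Put

$$u(t)=\arcsin t-t=\frac{t^3}6+\frac{3t^5}{40}+\frac{5t^7}{112}+\frac{35t^9}{1152}+\frac{63t^{11}}{2816}+\frac{231t^{13}}{13312}+\cdots$$

and $\psi=cu$, where $c=\pi/(\pi-2)\in(2.75,2.76)$. Then $f=\frac2\pi\psi$. Since $u$ has nonnegative coefficients, $|\psi|\le\psi(1)=\pi/2$ on $[-1,1]$. By Lemma 1, it remains to show that $\sin\psi$ has nonnegative coefficients.

By (5), $\xi(s)=c(s-1)$ and $\eta(s)=c\operatorname{arccosh}s$, so (a) and (b) hold. On the upper half of the circle, (6) and $0\le\operatorname{Im}z\le2$ give $|\operatorname{Im}u|\le1.45$, and (c) follows. Lemma 2 therefore covers all degrees from 14 onward.

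For the lower degrees we have

$$\sin\psi=c\Big(u-\frac{c^2}6u^3\Big)+O(t^{15}),\qquad u^3=\frac{t^9}{216}+\frac{t^{11}}{160}+\Big(\frac5{1344}+\frac9{3200}\Big)t^{13}+\cdots.$$

In degrees 9, 11 and 13, the coefficients of $u$ exceed $0.017$ and those of $u^3$ are below $0.007$. Since $c^2/6<2$, no coefficient is negative. □

Theorem 1 now follows.

**Proof of Theorem 1:** Let $y$ be the random vector that Lemma 3 provides for $v_1,\dots,v_n$. By (4), for all $i$ and $j$, including $i=j$,

$$\mathbf E[x_ix_j]=\frac2\pi\,v_i\cdot v_j+\Big(1-\frac2\pi\Big)\mathbf E[y_iy_j]. \tag{7}$$

Multiplying by $a_{ij}$ and summing gives

$$\mathbf E[q(x)]=\frac2\pi\,\mathsf{SDP}+\Big(1-\frac2\pi\Big)\mathbf E[q(y)]. \tag{8}$$

Finally, $q(y)\ge\mathsf{MIN}$ and $\mathsf{SDP}\ge\mathsf{MAX}$. □

A linear term $\sum_i b_ix_i$ can be written as $\sum_i b_ix_0x_i$ with one new $\pm1$ variable, and this leaves the set of values of the objective unchanged. So relative accuracy $2/\pi$ is attainable for every weighted Boolean constraint satisfaction problem with at most two variables per constraint.

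## 3. Observations

### 3.1. Hardness, estimation and continuous variables

We use the following theorem of Briët, Regev and Saket [3]. For every $\varepsilon>0$, it is NP-hard to approximate the value MAX within a factor $2/\pi+\varepsilon$, even when $A$ is positive semidefinite. As usual, hardness statements exclude deterministic polynomial-time algorithms unless P = NP, and randomized ones unless NP ⊆ BPP.

**Lemma 4** *For every $\varepsilon>0$, achieving relative accuracy $2/\pi+\varepsilon$ for* MAXQP *is NP-hard.*

**Proof:** If $A$ is positive semidefinite then $\mathsf{MIN}\ge0$, so relative accuracy $\mu$ implies approximation factor $\mu$. Deleting the diagonal does not change the relative accuracy of any solution. □

If only the optimal value is wanted, the threshold is different, and (8) determines it too.

**Lemma 5** *Let $\delta=(\pi-2)/(\pi+2)$. Up to numerical precision, one can compute in deterministic polynomial time a number $e$ with*

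$$|e-\mathsf{MAX}|\le\delta\,(\mathsf{MAX}-\mathsf{MIN}).$$

*For any smaller constant in place of $\delta$, this task is NP-hard.*

**Proof:** Compute $W=\sum_{i,j}a_{ij}f(v_i\cdot v_j)=\mathbf E[q(y)]$, and put $D=\mathsf{SDP}-W$. By (8),

$$\tfrac2\pi D\le\mathsf{MAX}-W\le D.$$

Let $e=W+(1-\delta)D$. Since $1-\delta=\frac2\pi(1+\delta)$, the number $e-W$ lies between $(1-\delta)(\mathsf{MAX}-W)$ and $(1+\delta)(\mathsf{MAX}-W)$. As $W\ge\mathsf{MIN}$, this proves the bound.

Conversely, suppose that a constant $\delta'<\delta$ were achievable. For positive semidefinite $A$ we would have $|e-\mathsf{MAX}|\le\delta'\,\mathsf{MAX}$. Then $e/(1+\delta')$ would approximate MAX within the factor $(1-\delta')/(1+\delta')>2/\pi$. □

Next we consider continuous variables, as in the work of Ye [20]. Here the diagonal of $A$ matters, and it may be arbitrary.

**Lemma 6** *For maximizing a quadratic polynomial over $[-1,1]^n$, relative accuracy $2/\pi$ is attainable in randomized polynomial time, up to numerical precision. Achieving any larger constant is NP-hard.*

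**Proof:** Remove the linear terms with a variable $x_0=\pm1$, as before. Solve (2) with the constraints $|v_0|=1$ and $|v_i|\le1$ for $i\ge1$. Write $v_i=\ell_i\hat v_i$, where $\ell_i=|v_i|$ and $\hat v_i$ is a unit vector. Apply (7) to the $\hat v_i$ and multiply by $\ell_i\ell_j$. The points $(\ell_ix_i)_i$ and $(\ell_iy_i)_i$ are both feasible, so the proof of Theorem 1 applies to them.

For the hardness, take $A$ positive semidefinite. The minimum over $[-1,1]^n$ is then zero, and by convexity the maximum is attained at a vertex. Now apply [3]. □

### 3.2. Signed distributions on cuts

Charikar and Wirth [4, Section 3.2] show that the off-diagonal entries of a correlation matrix become the correlations of $\pm1$ variables once they are shrunk by a factor $O(\log n)$. Identity (7) avoids the shrinking, at the price of some negative probability:

$$v_i\cdot v_j=\frac\pi2\,\mathbf E[x_ix_j]-\Big(\frac\pi2-1\Big)\mathbf E[y_iy_j]. \tag{9}$$

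The total weight used on the right is $\pi-1$, and no smaller constant suffices.

**Theorem 2** *The least constant $K$ for which (3) holds, over all $n$ and all real symmetric matrices with arbitrary diagonal, is $\pi-1$.*

**Proof:** The bound $K\le\pi-1$ follows from (9) and the triangle inequality.

For the lower bound we use the classical fact that $2/\pi$ is sharp for positive semidefinite matrices [11, 1]. That is, for each $\gamma\in(2/\pi,1)$ there is a positive semidefinite $A$ with $\mathsf{SDP}=1$ and $\mathsf{MAX}\le\gamma$. The form of $A-\frac{\gamma}{2n}I$ takes values in $[-\gamma/2,\gamma/2]$ on $\{-1,1\}^n$, while its relaxation has value $1-\gamma/2$. Hence $K\ge2/\gamma-1$. Now let $\gamma\to2/\pi$. □

### 3.3. The relationship with the usual approximation factor

Suppose now that $A$ has zero diagonal and $q\not\equiv0$, and put $\rho=-\mathsf{MIN}/\mathsf{MAX}$. By Theorem 1, *Hyperplane* has approximation factor at least

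$$\frac2\pi-\Big(1-\frac2\pi\Big)\rho. \tag{10}$$

At $\rho=1$ this is the factor $4/\pi-1$ of Alon and Naor [1], and it remains positive for $\rho<2/(\pi-2)$. We show that (10) is the exact dependence on $\rho$ in the worst case. The example combines an idea of Karloff [13] with a form used by Khot and O'Donnell [15].

**Lemma 7** *For each $\rho>0$ there is a sequence of* MAXQP *instances, each with an optimal solution of (2), such that $-\mathsf{MIN}/\mathsf{MAX}\to\rho$ and hyperplane rounding of these solutions gives $\mathbf E[q(x)]/\mathsf{MAX}$ tending to (10).*

**Proof:** Let $\lambda=\rho/(1+\rho)$. Take $m$ variables for each $w\in\{-1,1\}^d$, so that $n=2^dm$. Let $\Pi'$ be the orthogonal projection onto the vectors whose entries depend only on $w$. Let $\Pi$ be the projection onto the span of the $d$ coordinate functions $w_1,\dots,w_d$; its entries are $w\cdot w'/n$. Put $A=(\Pi-\lambda\Pi')/n$.

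The eigenvalues of $nA$ lie in $[-\lambda,1-\lambda]$. Each coordinate function has value $1-\lambda$, and the all-ones vector has value $-\lambda$. So $\mathsf{MAX}=\mathsf{SDP}=1-\lambda$ and $\mathsf{MIN}=-\lambda$. The vectors $w/\sqrt d$ are optimal for (2), because their value is the average of the values of the coordinate functions.

Rounding these vectors gives an $x$ that depends only on $w$. Therefore

$$\mathbf E[q(x)]=\frac{2d}\pi\,\mathbf E[t\arcsin t]-\lambda,$$

where $t=w\cdot w'/d$ for independent uniform $w$ and $w'$. We have $t^2\le t\arcsin t\le t^2+t^4$, together with $\mathbf E[t^2]=1/d$ and $\mathbf E[t^4]\le3/d^2$. So $\mathbf E[q(x)]\to2/\pi-\lambda$ as $d\to\infty$.

Deleting the diagonal shifts all values by $|\operatorname{tr}A|\le1/m$, and we let $m\to\infty$. Finally, $(2/\pi-\lambda)/(1-\lambda)$ equals (10). □

## 4. Relative accuracy in correlation clustering

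In correlation clustering, each pair $i<j$ of items has a weight $a_{ij}$, positive for similar items and negative for dissimilar ones. The correlation of a clustering $\mathcal C$ is

$$\mathsf{corr}(\mathcal C)=\sum_{i<j}a_{ij}\big(2\cdot\mathbf 1[i,j\text{ share a cluster}]-1\big).$$

The problem MAXCORR of [4] is to maximize this when the weights lie in $\{-1,0,1\}$. We allow arbitrary weights. In this section MAX and MIN range over all clusterings, with any number of clusters.

Maximizing agreements, minimizing disagreements and maximizing correlation have very different approximation factors. Their objectives are affine functions of one another, however, so they have a single relative accuracy.

We use the three-way rounding of Frieze and Jerrum [8], which Khot and Naor [14] applied to kernel clustering.

**ThreeClusters**

1. Find unit vectors $v_i$ maximizing $\sum_{i<j}a_{ij}(2\,v_i\cdot v_j-1)$.
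2. Draw independent standard Gaussian vectors $r_1,r_2,r_3$.
3. Put item $i$ in the cluster $p\in\{1,2,3\}$ for which $v_i\cdot r_p$ is largest.

Assigning orthonormal vectors to the clusters of an optimal clustering shows that the optimum in Step 1 is at least MAX. It is known [6, 10] that two items with $v_i\cdot v_j=t$ share a cluster with probability

$$P(t)=\frac13+\frac3{4\pi^2}\Big(\arccos^2(-t)-\arccos^2(t/2)\Big). \tag{11}$$

The nonlinear part of $P$ is a combination of one odd and one even function:

$$u_o(t)=\arcsin t+\arcsin\frac t2-\frac{3t}2,\qquad u_e(t)=\arcsin^2t-\arcsin^2\frac t2 .$$

Both have nonnegative Taylor coefficients, and $u_o(1)=2\pi/3-3/2$ and $u_e(1)=2\pi^2/9$.

**Lemma 8** *The functions $f_o=u_o/u_o(1)$ and $f_e=u_e/u_e(1)$ are realizable.*

**Proof:** As in Lemma 3, it suffices to show that $\sin\psi$ has nonnegative coefficients for $\psi=\frac\pi2f_o$ and for $\psi=\frac\pi2f_e$. Both functions have the regularity required by Lemma 2.

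On the upper half of the circle, write $z=2e^{\mathrm i\phi}$ and $w=\sqrt{\sin\phi}\in[0,1]$. By (5),

$$\operatorname{Im}z=2w^2,\qquad \operatorname{Im}\arcsin(z/2)=\operatorname{arcsinh}w\in[w^2/2,\;w]. \tag{12}$$

*The odd function.* Here $\psi=c_ou_o$ with $2.64<c_o<2.65$. By (5), $\eta=c_o\operatorname{arccosh}s$ and

$$\xi(s)/c_o=\tfrac32(s-1)-\arcsin(s/2)+\pi/6.$$

The right side is concave, vanishes at $s=1$, and has derivative at most 1. It equals $0.091\ldots$ at $s=1.1$ and $0.452\ldots$ at $s=2$. So $\xi\ge0$ on $[1,2]$ and $0.24\le\xi\le2.65$ on $[1.1,2]$. Thus (a) and (b) hold.

By (12), the imaginary part of $\arcsin(z/2)-3z/2$ lies between $-5/2$ and $\max_w(w-3w^2)=1/12$. With (6) this gives $|\operatorname{Im}u_o|<1.54$, and (c) follows.

For the degrees below 14, note that $u_o(t)=u(t)+u(t/2)$, with $u$ as in Lemma 3. The coefficients of $u_o$ therefore lie between those of $u$ and those of $\frac98u$. Since $\frac{c_o^2}6\big(\frac98\big)^3<2$, the comparison at the end of Lemma 3 applies unchanged.

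*The even function.* Here $\psi=\frac9{4\pi}u_e$. By (5), $\eta=\frac94\operatorname{arccosh}s$ and

$$\xi(s)=\frac9{4\pi}\Big(\operatorname{arccosh}^2s+\arcsin^2(s/2)-\frac{\pi^2}{36}\Big).$$

This function is increasing, with $\xi(1)=0$, $\xi(1.1)=0.187\ldots$ and $\xi(2)=2.81\ldots$. Also $\eta(1.1)>0.99$. Thus (a) and (b) hold.

On the upper half of the circle, the imaginary parts of $\arcsin^2z$ and $\arcsin^2(z/2)$ both have the sign of $\operatorname{Re}z$. By (6) and (12), each is at most $1.45\pi$ in magnitude. So $|\operatorname{Im}\psi|\le\frac94\cdot1.45$, which gives (c).

For the degrees below 14 we use

$$\arcsin^2t=t^2+\frac{t^4}3+\frac{8t^6}{45}+\frac{4t^8}{35}+\frac{128t^{10}}{1575}+\frac{128t^{12}}{2079}+\cdots.$$

Rounded to three decimal places, the relevant coefficients are as follows.

| degree | 2 | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|---|
| $\psi$ | 0.537 | 0.224 | 0.125 | 0.082 | 0.058 | 0.044 |
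| $\psi^3/6$ | 0 | 0 | 0.026 | 0.032 | 0.032 | 0.029 |

We have $\sin\psi=\psi-\psi^3/6+\psi^5/120+O(t^{14})$, and $\psi^5$ has nonnegative coefficients. So no coefficient of degree below 14 is negative. □

**Theorem 3** *For correlation clustering with arbitrary real weights,* ThreeClusters *has relative accuracy at least $9/(8\pi)$.*

**Proof:** Let $\mu=9/(8\pi)$, and note that $1/3<\mu<1/2$. Substitute $\arccos t=\pi/2-\arcsin t$ in (11) to obtain

$$P(t)=\frac13+\mu t+\frac3{4\pi}u_o(t)+\frac3{4\pi^2}u_e(t)=\frac13+\mu t+\Big(\frac12-\mu\Big)f_o(t)+\frac16f_e(t).$$

Regrouping the constant term gives

$$P(t)=\mu\,t+(1-2\mu)\,\frac{1+f_o(t)}2+\frac13\cdot\frac{1+f_e(t)}2+\Big(\mu-\frac13\Big)\cdot1. \tag{13}$$

The four weights are positive and sum to 1.

By Lemma 8, there are random partitions $\mathcal C_o$ and $\mathcal C_e$ into at most two clusters, in which $i$ and $j$ share a cluster with probabilities $(1+f_o(v_i\cdot v_j))/2$ and $(1+f_e(v_i\cdot v_j))/2$. Let $\mathcal C_1$ put all items in one cluster, and let $S$ be the optimum in Step 1. By (13), the expected correlation of the output is

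$$\mu S+(1-2\mu)\,\mathbf E[\mathsf{corr}(\mathcal C_o)]+\tfrac13\,\mathbf E[\mathsf{corr}(\mathcal C_e)]+\big(\mu-\tfrac13\big)\,\mathsf{corr}(\mathcal C_1).$$

This is at least $\mu\,\mathsf{MAX}+(1-\mu)\,\mathsf{MIN}$. □

For the matching bound we rely on Khot and Naor [14]. Their *propeller conjecture* asserts that every finite measurable partition $S_1,\dots,S_k$ of a Euclidean space satisfies

$$\sum_p\Big|\int_{S_p}z\,d\gamma(z)\Big|^2\le\frac9{8\pi},$$

where $\gamma$ is the standard Gaussian measure.

Let $A$ be positive semidefinite with entries summing to zero. Let $F(\mathcal C)$ be the sum of $a_{ij}$ over the ordered pairs that share a cluster, including those with $i=j$. Assume the propeller conjecture and the Unique Games Conjecture. Then [14] shows that, for each $k\ge3$, it is NP-hard to approximate the maximum of $F$ over partitions into at most $k$ clusters within any constant factor above $\frac9{8\pi}\cdot\frac k{k-1}$.

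**Lemma 9** *Assume the Unique Games Conjecture and the propeller conjecture. For every $\varepsilon>0$, achieving relative accuracy $9/(8\pi)+\varepsilon$ for weighted correlation clustering is NP-hard.*

**Proof:** Take $A$ as above, and use its entries above the diagonal as weights. Then $F\ge0$, and $F-\mathsf{corr}$ is constant. So an algorithm with relative accuracy $\mu$ returns a clustering $\mathcal C$ with $F(\mathcal C)\ge\mu\max F$.

Assign each cluster of $\mathcal C$ independently to one of $k$ groups, chosen uniformly. Because the entries of $A$ sum to zero, the resulting partition has expected value $(1-1/k)F(\mathcal C)$. The method of conditional expectations finds a partition that is at least this good. We thus approximate the $k$-cluster problem within the factor $\mu(1-1/k)$. If $\mu>9/(8\pi)$, this exceeds $\frac9{8\pi}\cdot\frac k{k-1}$ for large $k$. □

## 5. Open problems

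The lower bound in Theorem 2 uses the diagonal of $A$. For matrices with zero diagonal, the best constant in (3) lies between Grothendieck's constant and $\pi-1$, and we do not know its value.

Lemma 7 concerns only the hyperplane. The truncation used by Charikar and Wirth gives a positive approximation factor even when (10) is negative. What is the best factor attainable in polynomial time, as a function of $\rho$?

For correlation clustering restricted to at most three clusters, the natural candidate for the optimal relative accuracy is $27/(16\pi)$, the threshold for positive semidefinite instances in [14]. Our method would have to realize the nonlinear part of (11) by partitions into three clusters.

Finally, the proof of Lemma 3 is analytic. It would be satisfying to have a direct geometric description of random signs with correlations $(\arcsin t-t)/(\pi/2-1)$.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35:787–803, 2006.

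[2] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

[3] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13(15), 2017.

[4] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *Proc. of 45th FOCS*, pages 54–60, 2004.

[5] J.-F. Culus and S. Toulouse. 2 CSPs all are approximable within a constant differential factor. In *Proc. of 5th ISCO*, 2018.

[6] E. de Klerk, D. Pasechnik, and J. Warners. On approximate graph colouring and MAX-$k$-CUT algorithms based on the $\vartheta$-function. *J. Comb. Optim.*, 8:267–94, 2004.

[7] S. Friedland and L.-H. Lim. Symmetric Grothendieck inequality. arXiv:2003.07345, 2020.

[8] A. Frieze and M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica*, 18:67–81, 1997.

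[9] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 42:1115–45, 1995.

[10] M. Goemans and D. Williamson. Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. *JCSS*, 68:442–70, 2004.

[11] A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo*, 8:1–79, 1953.

[12] U. Haagerup. A new upper bound for the complex Grothendieck constant. *Israel J. Math.*, 60:199–224, 1987.

[13] H. Karloff. How good is the Goemans–Williamson MAX CUT algorithm? *SIAM J. Comput.*, 29:336–50, 1999.

[14] S. Khot and A. Naor. Approximate kernel clustering. *Mathematika*, 55:129–65, 2009.

[15] S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 5:83–117, 2009.

[16] J. Krivine. Sur la constante de Grothendieck. *C. R. Acad. Sci. Paris Sér. A-B*, 284:445–6, 1977.

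[17] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. arXiv:2404.07441, 2024.

[18] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–60, 1998.

[19] O. Regev and B. Toner. Simulating quantum correlations with finite communication. *SIAM J. Comput.*, 39:1562–80, 2009.

[20] Y. Ye. Approximating quadratic programming with bound and quadratic constraints. *Mathematical Programming*, 84:219–26, 1999.
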